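\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\begin{trivlist}\item[\hskip\labelsep\emph{Proof.}]}
{\hfill$\Box$\end{trivlist}}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Move-to-front rules and the optimal ordering:\\
sharp bounds on the proportion of bad cache sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
ABSTRACT
\end{center}

For independent, identically distributed requests, we compare the tail
of the stationary move-to-front search cost (the LRU miss probability)
with that of the optimal static ordering. We determine, asymptotically
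as $L\to\infty$, the largest proportion of cache sizes at which the
ratio of the two can be at least $L$, over all request distributions.
It is $(1+o(1))\,e^{1-L}/L$ in the hydrodynamic limit of K.~Hattori and
T.~Hattori, and $(1+o(1))\,e^{1+\gamma-L}$ for finite lists, where
$\gamma$ is Euler's constant. In both settings we also find exactly
which non-decreasing functions of the ratio have uniformly bounded
averages over the cache sizes.

\section{Introduction.}

A list of $N$ items follows the \emph{move-to-front} (MTF) rule if each
requested item is taken out and put back at the head. Throughout this
paper the requests are independent and identically distributed, and the
list is in its stationary state. The position $C_N$ at which a request
finds its item is the \emph{search cost}. The first $k$ items of the
list are the contents of a least-recently-used (LRU) cache of size $k$,
so $\PP_\infty[C_N>k]$ is the miss probability of that cache.

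Let $R_N$ be the search cost when the items are kept in decreasing order
of request probability. No cache of size $k$ that is managed without
knowledge of the future misses with probability less than $\PP[R_N>k]$.
The price of using the MTF rule is thus measured by
\begin{equation}\label{e:rhok}
\rho_k=\frac{\PP_\infty[C_N>k]}{\PP[R_N>k]}\ge1,\qquad 1\le k<N.
\end{equation}

K.~Hattori and T.~Hattori \cite[\S3.3]{HH} derived, from the hydrodynamic
limit of the stochastic ranking process, a formula for the limit
$\rho(x)$ of this ratio as $N\to\infty$ and $k/N\to x$. It applies to a
general distribution $\lambda$ of jump rates. Related limit theorems are
in \cite{Fagin,Jelenkovic,BF}. They found that $\rho(+0)=1$ if $\lambda$
has a finite mean, and that $\rho(+0)=(1-b)\Gamma(1-b)^{1/b}$ for the
Pareto distribution of index $0<b<1$. This is the constant of
Jelenkovi\'c \cite{Jelenkovic}, which is less than $e^\gamma=1.78\ldots$.
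Berthet \cite{Berthet} computed the maximum of $\rho(x)$ numerically for
power laws. For arbitrary $\lambda$, the bound given in \cite{HH} is the
limiting form of the inequality
$\EE_\infty[C_N]\le\frac\pi2\EE[R_N]$ of Chung, Hajela and Seymour
\cite{CHS}. It compares the sum of the numerators in \eqref{e:rhok} with
the sum of the denominators. We ask how much of such a universal
comparison holds for the ratios themselves.

Distribution-free bounds at a single cache size go back to Franaszek and
Wagner \cite{FW}. No constant bound is possible, because $k$ equally
popular items and one very rare item give a ratio $\rho_k$ of order
$\log k$, by the coupon collector effect. We do not claim this example as
new. Recently Kumar, Levin, Naor and Panigrahi \cite[(4.2)]{KLNP} bounded
$\rho_k$ in terms of the square of a `subset entropy', which is at most
$\log_2k$. That entropy is non-decreasing in $k$, so their bound does not
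tell whether large ratios are common or rare among the sizes.

The idea of disregarding a small proportion of cache sizes is Young's
\emph{loose competitiveness}. By \cite[Theorem 2]{Young}, for every
request sequence and all but $\delta n$ of the sizes $k\le n$, either the
LRU miss rate is at most $\varepsilon$, or it is within a factor
$(e/\delta)\log(e/\varepsilon)$ of the offline optimum. This allows more
general inputs and a stronger benchmark than ours, but the factor
diverges as $\varepsilon\to0$.

We show that large ratios are exponentially rare, however small the miss
probabilities are, and we construct examples that attain the bounds. As
$L\to\infty$,
\[
\sup_\lambda\,\bigl|\{x\mid\rho(x)\ge L\}\bigr|\sim\frac{e^{1-L}}{L},
\qquad
\sup\,\frac1n\,\sharp\{k\le n\mid\rho_k\ge L\}\sim e^{1+\gamma-L},
\]
where the second supremum is over all $n<N$ and all request
probabilities. In other words, outside a proportion $\delta$ of the
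sizes, the best guarantee on the ratio as $\delta\to0$ is
\[
\log\frac1\delta-\log\log\frac1\delta+1+o(1)\ \ \mbox{in the limit},
\qquad
\log\frac1\delta+1+\gamma+o(1)\ \ \mbox{for finite lists}.
\]
The finite examples can be arbitrarily long. Hence the worst case and the
hydrodynamic limit cannot be interchanged: the limit formula
underestimates the worst proportion by a factor asymptotic to
$e^\gamma L$. We also prove that the averages of $\rho e^\rho$ in the
limit, and of $e^{\rho_k}$ for finite lists, are bounded by absolute
constants, and that these growth rates are the largest possible.

The paper is organized as follows. Section~\ref{s:2} fixes the model and
states the results. The upper bounds are proved in Section~\ref{s:3} for
the hydrodynamic limit and in Section~\ref{s:4} for finite lists.
Section~\ref{s:5} gives the examples.

\section{Stochastic ranking process and main results.}\label{s:2}

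Consider $N$ particles in a queue, with jump rates
$w_1\ge w_2\ge\cdots\ge w_N>0$. Particle $i$ jumps to the top at the times
of a Poisson process of rate $w_i$, independently of the others. The jump
chain is the MTF chain with request probabilities proportional to $w_i$.
In the stationary state, the times $\tau_i$ elapsed since the last jumps
are independent and exponential with rates $w_i$. The position of
particle $i$ is $X_i=\sharp\{l\mid\tau_l\le\tau_i\}$, and the next request
is independent of the positions \cite{FH}. Therefore
\begin{equation}\label{e:finite}
\rho_k=\frac1{S_k}\sum_{i=1}^Nw_i\,\PP[X_i>k],\qquad S_k=\sum_{i>k}w_i .
\end{equation}

Next let $\lambda$ be a probability distribution on $(0,\infty)$. Let
$w(z)$, $0<z<1$, be a non-increasing function whose distribution under the
Lebesgue measure $|\cdot|$ is $\lambda$. Put
\[
y_C(t)=\int_0^1(1-e^{-w(z)t})\,dz,\qquad S(x)=\int_x^1w(z)\,dz .
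\]
The function $y_C$ is a smooth, concave, increasing bijection from
$(0,\infty)$ to $(0,1)$. We denote its inverse by $t_0$, and define
\begin{equation}\label{e:limit}
\rho(x)=\frac{y_C'(t_0(x))}{S(x)}
=\frac1{S(x)}\int_0^\infty we^{-wt_0(x)}\,\lambda(dw),\qquad 0<x<1.
\end{equation}
This is the formula of \cite[\S3.3]{HH} for the limit of
$\rho_{\lfloor Nx\rfloor}$ when $\frac1N\sum_i\delta_{w_i}\to\lambda$, with
the denominator written so as to allow atoms. We use \eqref{e:limit} as a
definition, and assume no moment of $\lambda$. The function $\rho$ is
continuous. The equation $y_C(t)=x$ can be written as
\begin{equation}\label{e:balance}
\int_0^xe^{-w(z)t}\,dz=\int_x^1(1-e^{-w(z)t})\,dz,
\end{equation}
and this, with the monotonicity of $w$, gives $\rho\ge1$.

\begin{thm}\label{t:limit}
Let the suprema be over all probability distributions $\lambda$ on
$(0,\infty)$ and all $a\in(0,1]$. As $L\to\infty$,
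\begin{align}
\sup\ \frac1a\,\bigl|\{x\in(0,a)\mid\rho(x)\ge L\}\bigr|
&=(1+o(1))\,\frac{e^{1-L}}L,\label{e:weak1}\\
\sup\ \frac1a\int_0^a\rho(x)e^{\rho(x)}\,\one_{\{\rho(x)\ge L\}}\,dx
&=e^{1+\gamma}+o(1).\label{e:strong1}
\end{align}
Both relations remain true with $a=1$ fixed. In \eqref{e:weak1} one may
further restrict $\lambda$ to distributions on three points.\DDD
\end{thm}

Write $H_j=1+\frac12+\cdots+\frac1j$. This is the mean of the maximum of
$j$ independent exponential variables of rate $1$.

\begin{thm}\label{t:finite}
Let the suprema be over all integers $1\le n<N$ and all jump rates
$w_1\ge\cdots\ge w_N>0$. As $L\to\infty$,
\begin{align}
\sup\ \frac1n\,\sharp\{k\le n\mid\rho_k\ge L\}
&=(1+o(1))\,e^{1+\gamma-L},\label{e:weak2}\\
\sup\ \frac1n\sum_{k=1}^ne^{\rho_k}\,\one_{\{\rho_k\ge L\}}
&=e^{1+\gamma}+o(1).\label{e:strong2}
\end{align}
For every $L\ge2$, the supremum in \eqref{e:weak2} is at most
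$(L+1)e^{2-L}$. Conversely, if $L<1+H_j$, then for every $n$ there are
jump rates with $N=n+1$ such that $\rho_k\ge L$ for all multiples $k\le n$
of $j$.\DDD
\end{thm}

\begin{cor}\label{c:orlicz}
Let $\Phi:[1,\infty)\to[0,\infty)$ be non-decreasing. The integrals
$\int_0^1\Phi(\rho(x))\,dx$ are bounded uniformly in $\lambda$ if and only
if $\Phi(L)=O(Le^L)$. The averages $\frac1n\sum_{k\le n}\Phi(\rho_k)$ are
bounded uniformly in $n<N$ and in the jump rates if and only if
$\Phi(L)=O(e^L)$.\DDD
\end{cor}

Sufficiency follows from \eqref{e:strong1} and \eqref{e:strong2} with one
large value of $L$. Necessity follows from \eqref{e:weak1},
\eqref{e:weak2} and Markov's inequality. In form, the corollary resembles
Moser's inequality \cite{Moser}, and \eqref{e:strong1} and
\eqref{e:strong2} resemble the bound of Carleson and Chang \cite{CC} for
concentrating sequences. We do not determine the exact suprema for a
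fixed $L$.

In the proofs of the upper bounds we work with the excess $r=\rho-1$ and
with the condition $r\ge L$, where $L$ exceeds a sufficiently large
absolute constant. The letter $K$ denotes absolute constants, which may
change from line to line. In Sections~\ref{s:3} and~\ref{s:4}, $o(1)$
tends to $0$ as $L\to\infty$, uniformly in everything else. We put
\[
\psi(v)=e^{-v}-1+v,\qquad v\ge0 .
\]
The function $\psi$ is increasing, $\psi(v)/v^2$ is decreasing,
$\psi(1)=1/e$, and $v\le1+\psi(v)$.

\section{Distribution of the ratio: Hydrodynamic limit.}\label{s:3}

We fix $\lambda$ and $a$, and prove
\begin{equation}\label{e:goal1}
\int_{\{x<a\,\mid\,r\ge L\}}re^r\,dx\le(e^\gamma+o(1))\,a,\qquad
\bigl|\{x<a\mid r\ge L\}\bigr|\le(1+o(1))\,\frac{e^{-L}}L\,a .
\end{equation}
These are the upper bounds of Theorem~\ref{t:limit}. After a negligible
set is discarded, each size with a large ratio will be charged to a set
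of particles of comparable jump rates. Sizes charged to the same particles
turn out to be close together, and the following lemma controls their
total contribution.

\subsection{A variational inequality.}

\begin{lem}\label{l:var}
Let $u\ge0$ be bounded and measurable on a compact interval $[x_-,x_+]$,
let $\kappa>0$, and put
\begin{equation}\label{e:J}
J(x)=\kappa\int_{x_-}^xe^{-u(z)}\,dz+\kappa\int_x^{x_+}\psi(u(z))\,dz,
\qquad x_-\le x\le x_+ .
\end{equation}
Then $\kappa\int_{x_-}^{x_+}e^{-J}dx\le e^\gamma$, and
$\kappa\,|\{J\le c\}|\le e^c$ for every real $c$.\DDD
\end{lem}

\begin{prf}
By scaling we may take $\kappa=1$, and we may assume $x_-<x_+$.
Minimizing in $u$ gives
\begin{equation}\label{e:legendre}
(1-\theta)e^{-u}+\theta\psi(u)=e^{-u}+\theta(u-1)\ge-\theta\log\theta,
\qquad0<\theta<1.
\end{equation}
If $x_1<x_2$ both belong to $\{J\le c\}$, then \eqref{e:legendre} with
$\theta=1/e$ gives
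$c\ge\theta J(x_1)+(1-\theta)J(x_2)\ge(x_2-x_1)/e$.
The second assertion follows, since $ec\le e^c$.

Let $Z=\int e^{-J}$, $f=e^{-J}/Z$, $F(x)=\int_{x_-}^xf$ and $g=-F\log F$.
By Fubini's theorem and \eqref{e:legendre},
\[
\int fJ=\int\bigl((1-F)e^{-u}+F\psi(u)\bigr)\ge\int g .
\]
Since $f\log(g/f)\le g-f$, we obtain
\[
\log Z=-\int f\log f-\int fJ\le-1-\int f\log g
=-1-\int_0^1\log(-\theta\log\theta)\,d\theta=\gamma .
\]
(The comparison of $-\int f\log f$ with $\int g$ is a form of the
inequality between Shannon entropy and cumulative residual entropy in
\cite{RCVW}.)
\end{prf}

\subsection{Loose and tight sizes.}

For $0<x<a$ we abbreviate
\[
r=\rho(x)-1,\qquad t=t_0(x),\qquad D=tS(x),\qquad v(z)=w(z)t .
\]
By \eqref{e:balance} and \eqref{e:limit},
\[
D=\int_0^xe^{-v}dz+\int_x^1\psi(v)\,dz,\qquad
rD=\int_0^1ve^{-v}dz-\int_x^1v\,dz\le\int_0^xve^{-v}dz .
\]
For $c\ge0$, subtract $c$ times the first relation from the second. This
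gives
\begin{equation}\label{e:basic}
(r-c)D+Q(c)\le\int_0^x(v-c)_+e^{-v}dz,
\end{equation}
where
\[
Q(c)=c\int_x^1\psi(v)\,dz+\int_0^x(c-v)_+e^{-v}dz
\]
is non-negative and non-decreasing in $c$.

A size $x$ with $r\ge L$ will be called \emph{tight} if
\begin{equation}\label{e:tight}
\int_0^x(v-r-\sqrt r)_+e^{-v}dz\le D/r,
\end{equation}
and \emph{loose} otherwise. Let $p$ be an integer. A loose $x$ with
$p\le r<p+1$ satisfies
\[
D\le(p+1)\int_0^a(w(z)t-p-\sqrt p)_+e^{-w(z)t}dz .
\]
Since $dx=y_C'(t)\,dt=(1+r)D\,dt/t$, the measure of the set of such $x$ is
at most
\[
(p+1)(p+2)\,a\int_0^\infty(v-p-\sqrt p)_+e^{-v}\,\frac{dv}v
\le Kp\,e^{-p-\sqrt p}\,a .
\]
Consequently
\begin{equation}\label{e:loose1}
\int_{\mathrm{loose}}re^r\,dx\le Ka\sum_{p\ge\lfloor L\rfloor}p^2e^{-\sqrt p}
=o(1)\,a .
\end{equation}

To a tight $x$ we attach
\[
\omega=\frac rt,\qquad G=\{z<x\mid\omega/2<w(z)<2\omega\},\qquad
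I=\int_x^1\psi(v)\,dz+\int_0^xe^{-v}\one_{\{v\le r/2\}}\,dz .
\]

\begin{lem}\label{l:tight1}
If $x$ is tight, then $I\le4r^{-1/2}D$, and
\begin{equation}\label{e:charge}
(r-c)D+Q(c)\le e^{-c-1}|G|+3D/r,\qquad c\ge r/2 .
\end{equation}
In particular, $De^r\le2|G|$.\DDD
\end{lem}

\begin{prf}
By \eqref{e:basic} and \eqref{e:tight},
$\frac r2I\le Q(r+\sqrt r)\le2\sqrt r\,D$.
If $c\ge r/2$, the integrand on the right of \eqref{e:basic} vanishes
where $v\le r/2$. It is at most $e^{-c-1}$ on $G$, and at most
$3(v-r-\sqrt r)e^{-v}$ where $v\ge2r$. This proves \eqref{e:charge}. The
last assertion follows from the case $c=r-1$.
\end{prf}

Quantities attached to sizes $x'$, $x_*$, $x_1$, $x_2$ will carry the same
marks as the sizes.

\begin{lem}\label{l:space1}
If $x<x'$ are tight and $t'/t\le r'/2$, then
$x'-x\le K\min\{r,r'\}^{-1/2}e^{t'/t}D'$.\DDD
\end{lem}

\begin{prf}
Let $x<z<x'$. If $w(z)t\ge1$, then $\psi(w(z)t)\ge1/e$. Otherwise
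$w(z)t'<t'/t\le r'/2$. Hence
\begin{equation}\label{e:between}
x'-x\le eI+e^{t'/t}I' .
\end{equation}
From $v\le1+\psi(v)$ we also get
\begin{equation}\label{e:Sdiff}
0\le t\,(S(x)-S(x'))\le x'-x+I .
\end{equation}
Since $t<t'$, this gives $D\le D'+x'-x+I$, and Lemma~\ref{l:tight1} then
gives $I\le8r^{-1/2}(D'+x'-x)$. Insert this and $I'\le4(r')^{-1/2}D'$ in
\eqref{e:between}. As $r$ is large, the term containing $x'-x$ on the right
is absorbed in the left.
\end{prf}

\subsection{Clusters of tight sizes.}\label{s:cluster}

It suffices to treat the tight sizes in a compact subinterval of $(0,a)$,
with bounds independent of the subinterval. These sizes form a compact
set, on which $r$ and $\omega$ are continuous and positive. Choose in it a
size $x_*$ with the largest $r$, and call it a \emph{leader}. Its
\emph{cluster} consists of the sizes in the set with
$1/9<\omega/\omega_*<9$. Remove the cluster, and repeat with the remaining
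compact set. The values of $\omega$ at different leaders differ by a factor
of at least $9$. So the procedure stops after finitely many steps, and the
sets
\[
W_*=\{z<a\mid\omega_*/3<w(z)<3\omega_*\}
\]
are disjoint. Thus $\sum|W_*|\le a$.

Fix a cluster. Its members satisfy $r\le r_*$, and therefore
\begin{equation}\label{e:times}
t/t_*\le9,\qquad t_*/t\le9r_*/r .
\end{equation}
Lemma~\ref{l:space1} applies to $x$ and $x_*$ in either order, and
$D\le9D_*$ when $x>x_*$. Hence
\begin{equation}\label{e:near1}
|x-x_*|\le Kr^{-1/2}e^{9r_*/r}D_* .
\end{equation}
By separating the cases $p\le r_*/2$ and $p>r_*/2$, we see that
\begin{equation}\label{e:elem}
p+18r_*/p\le\max\{\tfrac34r_*,\ p+36\},\qquad72\le p\le r_* .
\end{equation}

Call a member \emph{minor} if $r\le r_*-\sqrt{r_*}$, and \emph{major}
otherwise. We group the minor members by $p=\lfloor r\rfloor$, and use
\eqref{e:near1}, \eqref{e:elem} and $D_*e^{r_*}\le2|W_*|$. This gives
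\begin{equation}\label{e:minor}
\int_{\mathrm{minor}}re^r\,dx\le Kr_*^2\,e^{r_*-\sqrt{r_*}}D_*=o(1)\,|W_*| .
\end{equation}

Put $\varepsilon=r_*^{-1/2}$. We claim that the major members satisfy
\begin{equation}\label{e:same}
|x-x_*|\le K\varepsilon D_*,\qquad
r/r_*,\ t/t_*,\ D/D_*=1+O(\varepsilon).
\end{equation}
The first bound is \eqref{e:near1}, and the bound on $r/r_*$ holds by
definition. Let $x_1\le x_2$ be $x$ and $x_*$ in increasing order. By
\eqref{e:times}, $t_2\le10t_1$. So $D_*\le10D_1$ and
$x_2-x_1\le K\varepsilon D_1$. Now \eqref{e:Sdiff} and
Lemma~\ref{l:tight1} give $S(x_2)/S(x_1)=1+O(\varepsilon)$. By concavity,
\[
x_2-x_1\ge(t_2-t_1)\,y_C'(t_2)\ge(t_2-t_1)\,S(x_2),
\]
so $t_2/t_1=1+O(\varepsilon)$. This proves \eqref{e:same}. In particular,
$G\subset W_*$ for every major member.

Let $[x_-,x_+]$ be the smallest closed interval containing the major
members, and let $u(z)=w(z)t_*$ on it. For a major $x$ we have
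$v=(1+O(\varepsilon))u$, and hence $\psi(v)\ge(1-K\varepsilon)\psi(u)$.
Where $u\le r_*^{1/4}$, we have
\[
(r-1-v)_+e^{-v}\ge(1-Kr_*^{-1/4})\,r_*e^{-u}.
\]
The integral of $r_*e^{-u}$ over the rest of $[x_-,x_+]$ is at most
$K\varepsilon D_*r_*\exp(-r_*^{1/4})=o(1)D_*$. Define $J$ by \eqref{e:J}
with $\kappa=(1-Kr_*^{-1/4})\,r_*/D_*$ for a suitable $K$. The three
estimates together give
\[
Q(r-1)\ge(J(x)-o(1))\,D .
\]
Now take $c=r-1+J(x)$ in \eqref{e:charge}, and use $Q(c)\ge Q(r-1)$. We
find $(1-o(1))D\le e^{-r-J(x)}|W_*|$. By \eqref{e:same}, this means that
\begin{equation}\label{e:profile}
re^r\le(1+o(1))\,|W_*|\,\kappa\,e^{-J(x)}\qquad\mbox{for all major }x .
\end{equation}
Since $re^r\ge Le^L$, the major members also satisfy
$e^{J(x)}\le(1+o(1))\,\kappa|W_*|e^{-L}/L$. The two parts of
Lemma~\ref{l:var} therefore give
\[
\int_{\mathrm{major}}re^r\,dx\le(e^\gamma+o(1))\,|W_*|,\qquad
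|\mathrm{major}|\le(1+o(1))\,\frac{e^{-L}}L\,|W_*| .
\]
By \eqref{e:loose1}, \eqref{e:minor} and Markov's inequality, the loose
sizes and the minor members of all clusters have total measure
$o(1)\,ae^{-L}/L$. Summing over the clusters proves \eqref{e:goal1}.

\section{Distribution of the ratio: Finite lists.}\label{s:4}

We fix the jump rates and $n<N$, put $r_k=\rho_k-1$, and prove
\begin{equation}\label{e:goal2}
\sum_{k\le n,\ r_k\ge L}e^{r_k}\le(e^\gamma+o(1))\,n .
\end{equation}
This is the upper bound in \eqref{e:strong2}, and it implies the one in
\eqref{e:weak2}. For a finite list, the misses may be caused by rare
configurations, so a law of large numbers is not available. We first
construct a substitute for the measure $D^{-1}e^{-v}dz$ on $(0,x)$.

\subsection{Weights of the popular particles.}

Put $V_i=w_i\tau_i$. These variables are independent and exponential of
rate $1$. For $i\le k<N$ define
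\[
q_{ik}=\frac{\PP[X_i>k\mid\tau_1,\ldots,\tau_k]}{S_k\tau_i}\,.
\]
Let $\nu_k$ be the measure on pairs $(w,s)$ whose integrals are
\[
\av{f}_k=\EE\Bigl[\,\sum_{i\le k}q_{ik}\,f(w_i,\tau_i)\Bigr],
\]
and write $v=ws$. The terms with $i>k$ contribute at most $1$ to
\eqref{e:finite}, so
\begin{equation}\label{e:rv}
r_k\le\EE\Bigl[\,\sum_{i\le k}q_{ik}V_i\Bigr]=\av{v}_k .
\end{equation}
We also put
\[
A_k(s)=\sharp\{i\le k\mid\tau_i\ge s\},\qquad
B_k(s)=\sharp\{l>k\mid\tau_l<s\},
\]
and denote the means of these independent variables by $\alpha_k(s)$ and
$\beta_k(s)$. Note that $\beta_k(s)\le S_ks$. Comparing absent popular
items with requests for unpopular ones, and grouping items of comparable
rates, are also the starting points of \cite[\S4]{KLNP}.

The next two lemmas bound the sums of the weights over $i$ and over $k$.

\begin{lem}\label{l:row}
Almost surely $\sum_{i\le k}q_{ik}\le1$. For $t>0$, with
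$\alpha=\alpha_k(t)$ and $\beta=\beta_k(t)$,
\[
\nu_k[s\ge t]\le\frac\beta{S_kt},\qquad
\nu_k[s<t]\le1-\frac1{S_kt}\cdot\frac{\alpha\beta}{\alpha+\beta+1}\,.
\]
\DDD
\end{lem}

\begin{prf}
We drop the index $k$. For an integer $j\ge0$, the derivative of
$\EE[\min\{B(s),j\}]$ in $s$ is
\[
\EE\Bigl[\one_{\{B(s)<j\}}\sum_{l>k}w_l\one_{\{\tau_l\ge s\}}\Bigr],
\]
which is non-increasing and at most $S$. Hence
$F_j(s)=\EE[\min\{B(s),j\}]/(Ss)$ is non-increasing and at most $1$.

Let $s_1>\cdots>s_k$ be the values of $\tau_1,\ldots,\tau_k$. The particle
with value $s_j$ is at position $k-j+1+B(s_j)$, which exceeds $k$ exactly
when $B(s_j)\ge j$. Its weight is therefore $F_j(s_j)-F_{j-1}(s_j)$. Since
$F_{j-1}(s_j)\ge F_{j-1}(s_{j-1})$, the sum of the weights over
$j_1\le j\le j_2$ is at most $F_{j_2}(s_{j_2})-F_{j_1-1}(s_{j_1})$.
Dividing the particles at $d=A(t)$, we get
\[
\sum_{i\le k,\ \tau_i\ge t}q_i\le F_d(t),\qquad
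\sum_{i\le k,\ \tau_i<t}q_i\le1-F_d(t).
\]
Adding these gives $\sum q_i\le1$. Write $A=A(t)$ and $B=B(t)$. By
independence, the mean of $F_d(t)$ is $\EE[\min\{A,B\}]/(St)$, which is at
most $\beta/(St)$. Finally, $\EE[A^2]\le\alpha^2+\alpha$ and
$\EE[B^2]\le\beta^2+\beta$, so the Schwarz inequality gives
\[
(\alpha\beta)^2\le\EE[\min\{A,B\}]\,\EE[AB(A+B-1)]
\le\EE[\min\{A,B\}]\,\alpha\beta(\alpha+\beta+1).
\]
This proves the last assertion.
\end{prf}

\begin{lem}\label{l:column}
For $c\ge0$, we have $\sum_{k=1}^n\av{(v-c)_+}_k\le(c+3)e^{-c}\,n$.\DDD
\end{lem}

\begin{prf}
Fix $i\le k<N$ and put $d=k-i$. On the event $B_i(s)=d$, exactly $B_k(s)$
of the particles $i+1,\ldots,k$ have $\tau_l\ge s$. On this event the jump
intensity of $B_i$ is thus at most $S_k+w_iB_k(s)$. For $l>k$, the
independence of $\tau_l$ from the other times gives
\[
\PP[\tau_l<s,\ B_i(s)=d]\le w_ls\,\PP[B_i(s)\in\{d-1,d\}].
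\]
Therefore
\[
\frac1{S_k}\,\frac{\partial}{\partial s}\PP[B_i(s)>d]
\le\PP[B_i(s)=d]+w_is\,\PP[B_i(s)\in\{d-1,d\}].
\]
The sum of the right side over $k$ is at most $1+2w_is$. We integrate in
$s$ and use $X_i\le i+B_i(\tau_i)$, to obtain
\[
\sum_{k=i}^{N-1}\EE[q_{ik}\mid\tau_i=s]
\le\sum_{k=i}^{N-1}\frac{\PP[B_i(s)>k-i]}{S_ks}\le1+w_is .
\]
The sum in the lemma is thus at most
$\sum_{i\le n}\EE[(1+V_i)(V_i-c)_+]=n(c+3)e^{-c}$.
\end{prf}

Since $\nu_k$ has mass at most $1$, \eqref{e:rv} and Lemma~\ref{l:column}
give
\begin{equation}\label{e:explicit}
\frac1n\sum_{k=1}^n(r_k-c)_+\le(c+3)e^{-c},\qquad c\ge0 .
\end{equation}
The choice $c=L-2$ proves the bound $(L+1)e^{2-L}$ in
Theorem~\ref{t:finite}, for all $L\ge2$. The choice $c=1$ shows that the
average of $\rho_1,\ldots,\rho_n$ never exceeds $2+4/e$.

\subsection{Loose and tight sizes.}

A size $k\le n$ with $r=r_k\ge L$ will be called \emph{tight} if
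\begin{equation}\label{e:tight2}
\av{(v-r-\sqrt r)_+}_k\le1/r,
\end{equation}
and \emph{loose} otherwise. By Lemma~\ref{l:column} with $c=p+\sqrt p$, at
most $Kp^2e^{-p-\sqrt p}\,n$ loose sizes have $p\le r_k<p+1$. Hence
\begin{equation}\label{e:loose2}
\sum_{\mathrm{loose}}e^{r_k}=o(1)\,n .
\end{equation}

Let $k$ be tight, and drop the index $k$. By \eqref{e:rv} and
Lemma~\ref{l:row}, $r\le\EE[\max_{i\le k}V_i]=H_k$. As $r$ is large, this
implies $r<k=\alpha(0)$. So there is a unique $t>0$ with
\[
\alpha(t)=r\,(1+St).
\]
It takes the place of $t_0(x)$. We put
\[
D=1+St,\qquad\omega=\frac rt,\qquad
G=\{i\le k\mid\omega/2<w_i<2\omega\},\qquad I=\sum_{l>k}\psi(w_lt).
\]

\begin{lem}\label{l:tight2}
If $k$ is tight, then
\begin{gather}
I\le Kr^{-1/2}St,\qquad\alpha(2t)\le Kr^{-1/2}D,\label{e:gap}\\
De^r\le K\,\sharp G,\qquad e^r\le(e^\gamma+K/r)\,\sharp G .\label{e:count}
\end{gather}
\DDD
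\end{lem}

\begin{prf}
We begin with two tail estimates,
\begin{equation}\label{e:tails}
\nu[s<t]\le4e^{-r/4},\qquad\nu[w(s-t)>h]\le2re^{-h}\quad(h\ge0).
\end{equation}
For $i\le k$, let $A^{(i)}(s)$ be the count $A(s)$ with particle $i$
omitted. Then
\[
\EE[q_i\mid\tau_i=s]=\frac{\PP[B(s)>A^{(i)}(s)]}{Ss}
\le\frac{\EE[2^{B(s)}-1]}{Ss}\,\EE[2^{-A^{(i)}(s)}]
\le e^{Ss}\,e^{-(\alpha(s)-1)/2}.
\]
For $s<t$ we have $1+Ss\le\alpha(s)/r\le\alpha(s)/4$, so the right side is
at most $e^{-\alpha(s)/4}$. Hence
\[
\nu[s<t]\le\int_0^t(-\alpha'(s))\,e^{-\alpha(s)/4}\,ds
\le4e^{-\alpha(t)/4}\le4e^{-r/4}.
\]
We always have $q_i\le\min\{1,1/(S\tau_i)\}$, so $q_i\le2/D$ when
$\tau_i\ge t$. Thus $\nu[w(s-t)>h]\le(2/D)\,\alpha(t)e^{-h}=2re^{-h}$,
and \eqref{e:tails} is proved.

With $c=r+\sqrt r$, the relations \eqref{e:rv} and \eqref{e:tight2} give
\[
c\,(1-\av1)+\av{(c-v)_+}=c-\av v+\av{(v-c)_+}\le2\sqrt r .
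\]
Both terms on the left are non-negative, and it follows that
$\nu[v>r/2]\ge1-4r^{-1/2}$. If $v>r/2$ and $s\ge2t$, then $w(s-t)>r/4$. So
\eqref{e:tails} gives
\[
\nu[t\le s<2t]\ge1-\delta,\qquad\delta=5r^{-1/2}.
\]
Lemma~\ref{l:row} at time $t$ now gives $I=St-\beta(t)\le\delta St$. In
particular $St/2\le\beta(2t)\le2St$. The same lemma at time $2t$ gives
\[
\frac{\alpha(2t)}{\alpha(2t)+\beta(2t)+1}\le\frac{2\delta St}{\beta(2t)}
\le4\delta .
\]
Hence $\alpha(2t)\le16\delta D$, which completes the proof of
\eqref{e:gap}.

Next let $b\ge3r/4$. We have $r\le b+\av{(v-b)_+}$, and we estimate the
contribution of the particles outside $G$ in three parts.
\begin{itemize}
\item Where $w\le\omega/2$, we have $v-b\le w(s-t)-r/4$. By
\eqref{e:tails} this part contributes at most $2re^{-r/4}$.
\item Where $w\ge2\omega$ and $v<2r$, we have $s<t$. By \eqref{e:tails}
this part contributes at most $8re^{-r/4}$.
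\item Where $v\ge2r$, we have $v\le3(v-r-\sqrt r)$. By \eqref{e:tight2}
this part contributes at most $3/r$.
\end{itemize}
Therefore
\begin{equation}\label{e:charge2}
r\le b+\EE\Bigl[\,\sum_{i\in G}q_i\,(V_i-b)_+\Bigr]+\frac4r,
\qquad b\ge\frac{3r}4 .
\end{equation}
Take $b=r-1$. If $i\in G$ and $V_i>r-1$, then $\tau_i\ge t/3$, and so
$q_i\le4/D$. Hence $1-4/r\le4e^{1-r}\,\sharp G/D$, which is the first part
of \eqref{e:count}.

Finally take $b=3r/4$, and put $M=\max_{i\in G}V_i$. Since
$\sum q_i\le1$,
\[
r-\frac4r\le\EE[\max\{M,b\}]\le H_{\sharp G}+b\exp(-e^{-b}\,\sharp G).
\]
We already know that $\sharp G\ge e^r/K$. With
$H_j\le\log j+\gamma+1/j$, this gives $r\le\log\sharp G+\gamma+K/r$, the
second part of \eqref{e:count}.
\end{prf}

\subsection{Clusters of tight sizes.}

Let $k<k'$ be tight. We divide the particles $k<l\le k'$ according to
whether $w_lt\ge1$ or not, and we also use $v\le1+\psi(v)$. As in
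Lemma~\ref{l:space1}, this gives
\[
k'-k\le eI+e^{2t'/t}\alpha_{k'}(2t'),\qquad
S_kt\le k'-k+I+S_{k'}t .
\]
By the second inequality and \eqref{e:gap},
$I\le Kr^{-1/2}(k'-k+S_{k'}t)$. Insert this in the first inequality, apply
\eqref{e:gap} to $k'$, and absorb the term containing $k'-k$. The result is
\begin{equation}\label{e:space2}
k'-k\le K\min\{r,r'\}^{-1/2}\bigl(S_{k'}t+e^{2t'/t}D'\bigr).
\end{equation}

Divide the tight sizes into clusters by the procedure of
Section~\ref{s:cluster}. The sets $G_*$ of the leaders are disjoint subsets
of $\{1,\ldots,n\}$. A member $k$ of the cluster of $k_*$ satisfies
\eqref{e:times}, and $S_k\le S_{k_*}$ if $k>k_*$. So \eqref{e:space2},
applied in either order, gives
\[
|k-k_*|\le Kr^{-1/2}e^{18r_*/r}D_* .
\]
For any $d>0$, at most $2d$ integers $k\ne k_*$ satisfy $|k-k_*|\le d$.
Grouping the members by $p=\lfloor r\rfloor$, and using \eqref{e:elem} and
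\eqref{e:count}, we find
\[
\sum_{k\in\mathrm{cluster},\ k\ne k_*}e^{r_k}
\le KL^{-1/2}D_*\sum_{\lfloor L\rfloor\le p\le r_*}e^{p+18r_*/p}
\le KL^{-1/2}D_*e^{r_*}\le KL^{-1/2}\,\sharp G_* .
\]
By \eqref{e:count}, the leader itself contributes at most
$(e^\gamma+K/L)\,\sharp G_*$. Summing over the clusters and adding
\eqref{e:loose2} proves \eqref{e:goal2}.

\section{Jump rates attaining the bounds.}\label{s:5}

\subsection{Case of the hydrodynamic limit.}

Fix $\ell>0$ and a positive, continuous, non-increasing function $u$ on
$[0,\ell]$. Define $J$ on $[0,\ell]$ by \eqref{e:J} with $\kappa=1$. For
large $T$, put $h=e^{-T}/T$ and $x_0=1-1/T-h\ell$, and let $\lambda$ be the
distribution of the non-increasing function
\[
w(z)=\begin{cases}
1,&0<z\le x_0,\\
T^{-1}u((z-x_0)/h),&x_0<z\le1-1/T,\\
e^{-T},&1-1/T<z<1.
\end{cases}
\]
We claim that
\begin{equation}\label{e:example}
\rho(x_0+h\xi)=T+1-J(\xi)+o(1),\qquad T\to\infty,
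\end{equation}
uniformly in $0\le\xi\le\ell$.

At $x=x_0+h\xi$, the equation \eqref{e:balance} divided by $h$ reads
\[
Tx_0e^{T-t}=e^T\bigl(1-\exp(-te^{-T})\bigr)
+\int_\xi^\ell(1-e^{-ut/T})-\int_0^\xi e^{-ut/T}.
\]
The left side decreases in $t$. The right side increases, and is $T+O(1)$
for $|t-T|\le1$. Since $x_0\to1$, the solution is $t=T+o(1)$, uniformly in
$\xi$. Substituting this in the right side, we get
\[
\frac{y_C'(t)}h=Tx_0e^{T-t}+O(1/T)+\exp(-te^{-T})
=T+1+\int_\xi^\ell(1-e^{-u})-\int_0^\xi e^{-u}+o(1).
\]
On the other hand $S(x)/h=1+T^{-1}\int_\xi^\ell u$. Taking the quotient
proves \eqref{e:example}.

First take $u\equiv1$ and $\ell=e$. Then $J\equiv1$, and $\lambda$ is
supported by the three points $1$, $1/T$ and $e^{-T}$. We have
$\rho=T+o(1)$ on an interval of length $e^{1-T}/T$. The choice $T=L+\eta$,
with $\eta>0$ fixed and arbitrarily small, gives the lower bound in
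\eqref{e:weak1}.

Next take $u(\xi)=e^{-\zeta}$, where $\zeta=\xi-\ell/2$. Extending the
integrals in \eqref{e:J} to half lines, we obtain
\[
J(\xi)\le\int_{e^{-\zeta}}^\infty e^{-v}\,\frac{dv}v
+\int_0^{e^{-\zeta}}\psi(v)\,\frac{dv}v=\zeta+e^{-\zeta}-\gamma .
\]
The equality holds because both sides have derivative $1-e^{-\zeta}$, and
both equal $1-\gamma$ at $\zeta=0$. By \eqref{e:example}, for every $L$,
\[
\liminf_{T\to\infty}\int_0^1\rho e^\rho\,\one_{\{\rho\ge L\}}\,dx
\ge e\int_0^\ell e^{-J}d\xi
\ge e^{1+\gamma}\int_{-\ell/2}^{\ell/2}\exp(-\zeta-e^{-\zeta})\,d\zeta .
\]
The last integral tends to $1$ as $\ell\to\infty$. This completes the proof
of Theorem~\ref{t:limit}.

\subsection{Case of finite lists.}

We repeat the coupon collector example on many scales. Fix $j$ and $n$,
let $N=n+1$, and put
\begin{equation}\label{e:blocks}
w_i=\varepsilon^{\lceil i/j\rceil},\qquad i=1,\ldots,N .
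\end{equation}
Let $k\le n$ be a multiple of $j$, and change the unit of time so that
$w_k=1$. The particles $k-j<i\le k$ then have rate $1$. As
$\varepsilon\to0$, the rates of the particles $i\le k-j$ tend to infinity,
and $S_k\to0$.

For $l>k$ we have $\PP[X_l>k]\to1$, so these particles contribute $1+o(1)$
to \eqref{e:finite}. Let $M$ be the largest $\tau_i$ with $k-j<i\le k$. The
particle attaining $M$ is beyond position $k$ if $\tau_i<M$ for all
$i\le k-j$ and $\tau_l<M$ for some $l>k$. So the particles of rate $1$
contribute at least
\[
\EE\Bigl[\frac{1-e^{-S_kM}}{S_k}\prod_{i\le k-j}(1-e^{-w_iM})\Bigr],
\]
which tends to $\EE[M]=H_j$ by dominated convergence. Hence
$\liminf_{\varepsilon\to0}\rho_k\ge1+H_j$, which proves the last assertion
of Theorem~\ref{t:finite}.

The least $j$ with $1+H_j>L$ satisfies $j\sim e^{L-1-\gamma}$. With this
$j$, and with $n$ any multiple of $j$, we obtain the lower bounds in
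\eqref{e:weak2} and \eqref{e:strong2}. This completes the proof of
Theorem~\ref{t:finite}.

The rates \eqref{e:blocks} show where the two theorems part. They occupy a
number of separated scales proportional to $N$, so no change of the time
unit makes their empirical distribution converge to a probability
distribution on $(0,\infty)$. Each scale produces a bad size of its own,
which the limit formula \eqref{e:limit} cannot see.

\begin{thebibliography}{99}

\bibitem{BF} J.~Barrera, J.~Fontbona,
The limiting move-to-front search-cost in law of large numbers asymptotic
regimes, Ann.\ Appl.\ Probab.\ \textbf{20} (2010) 722--752.

\bibitem{Berthet} C.~Berthet,
Approximation of LRU caches miss rate: application to power-law
popularities, arXiv:1705.10738 (2017).

\bibitem{CC} L.~Carleson, S.-Y.~A.~Chang,
On the existence of an extremal function for an inequality of J.~Moser,
Bull.\ Sci.\ Math.\ \textbf{110} (1986) 113--127.

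\bibitem{CHS} F.~R.~K.~Chung, D.~J.~Hajela, P.~D.~Seymour,
Self-organizing sequential search and Hilbert's inequalities,
J.\ Comput.\ System Sci.\ \textbf{36} (1988) 148--157.

\bibitem{Fagin} R.~Fagin,
Asymptotic miss ratios over independent references,
J.\ Comput.\ System Sci.\ \textbf{14} (1977) 222--250.

\bibitem{FH} J.~A.~Fill, L.~Holst,
On the distribution of search cost for the move-to-front rule,
Random Structures Algorithms \textbf{8} (1996) 179--186.

\bibitem{FW} P.~A.~Franaszek, T.~J.~Wagner,
Some distribution-free aspects of paging algorithm performance,
J.\ ACM \textbf{21} (1974) 31--39.

\bibitem{HH} K.~Hattori, T.~Hattori,
Hydrodynamic limit of move-to-front rules and search cost probabilities,
arXiv:0908.3222 (2009).

\bibitem{Jelenkovic} P.~R.~Jelenkovi\'c,
Asymptotic approximation of the move-to-front search cost distribution and
least-recently used caching fault probabilities,
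Ann.\ Appl.\ Probab.\ \textbf{9} (1999) 430--464.

\bibitem{KLNP} R.~Kumar, R.~Levin, J.~Naor, D.~Panigrahi,
Stochastic caching via subset entropy, arXiv:2607.03947 (2026).

\bibitem{Moser} J.~Moser,
A sharp form of an inequality by N.~Trudinger,
Indiana Univ.\ Math.\ J.\ \textbf{20} (1971) 1077--1092.

\bibitem{RCVW} M.~Rao, Y.~Chen, B.~C.~Vemuri, F.~Wang,
Cumulative residual entropy: a new measure of information,
IEEE Trans.\ Inform.\ Theory \textbf{50} (2004) 1220--1228.

\bibitem{Young} N.~E.~Young,
On-line file caching, Algorithmica \textbf{33} (2002) 371--383.

\end{thebibliography}

\end{document}
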